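\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{One Number per Atom Suffices: A Depth--Width Law for\\ Graph Neural Network Interatomic Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Hypergraph Neural Network of Ming and Wang remains a universal approximator for potential energy surfaces when every node feature and every message is a single real number. The depth needed does not depend on the accuracy. Our main result is a \emph{depth--width law}. Suppose that a generic environment has $n$ atoms and is connected by chains that are $\kappa$ atoms thick. For a fixed number of hops, the least depth at which feature dimension $w$ guarantees uniform approximation is of order $1+n/(\kappa w)$, with matching upper and lower bounds. In matter of roughly uniform density, neither depth nor feature dimension has to grow with the number of neighbors. For generic molecules that fit within the cutoff, two layers of dimension $12$ suffice for any number of atoms. The same law holds for DPA3, from feature dimension four on.
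\end{abstract}

\section{Introduction}
\label{sec:intro}

Machine-learned interatomic potentials write the potential energy surface (PES) as a sum of atomic energies~\cite{bp}. In models based on graph neural networks, such as CHGNet~\cite{chgnet} and DPA3~\cite{dpa3}, each atom keeps a feature vector and repeatedly exchanges it with the atoms within a cutoff $r_c$. The length of this vector is the \emph{width} of the model. A typical width is $64$, while the surroundings of an atom can have a thousand degrees of freedom. How many numbers must an atom carry if the model is to approximate every PES, and can additional layers or additional neighbors take their place?

Existing guarantees obtain universality from \emph{completeness}: they first embed the environment injectively in a feature vector. Ming and Wang~\cite{mw} proved in this way that an invariant 3-body architecture, the Hypergraph Neural Network (HGNN), is universal on generic cutoff graphs. Their message dimension grows at least with the number of neighbor triplets, and they ask whether it can be lowered. The embedding theorems of Dym and Gortler~\cite{dg} and Amir et al.~\cite{amir} bring such dimensions down to about twice the number of degrees of freedom. For $n$ atoms, Sverdlov and Dym~\cite{sd} use $6n+1$ channels on sparse graphs. The recent complete architecture of Dym et al.~\cite{dadm} needs $O(n)$ heads for its universality theorem on fully connected graphs. This approach cannot go below linear growth, since a continuous complete representation has dimension at least $3n-6$; see also~\cite{joshi}.

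Other results suggest that linear growth is needed for approximation itself. Wagstaff et al.~\cite{wagstaff} showed that a DeepSets model approximates all continuous functions of $n$ numbers only if its latent dimension is at least $n$. Deep ReLU networks must be wider than their input~\cite{hs}. Loukas~\cite{loukas} bounded the product of depth and width from below for discrete graph problems. Constant width is known to suffice for separating discrete graphs as finely as the Weisfeiler--Leman test~\cite{amir,bravo}, and for $L^p$ approximation by transformers~\cite{yun}. In both cases one real number can name any of countably many possibilities. Uniform approximation on a continuum is different, because a continuous network cannot round its input correctly everywhere.

We show that the relevant quantity for the HGNN is the \emph{load} $\nu=n/\kappa$ of an environment. Here $n$ is the number of its atoms and $\kappa$ is the thickness, in atoms, of the chains that connect it (Definition~\ref{def:load}).

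\smallskip
\noindent\textbf{Main result (see Theorems~\ref{thm:uat} and~\ref{thm:lower}).}
\emph{Fix an interaction range $R_c>r_c$ and a number $L\ge2$ of hops. On fully generic environments with the overlap condition and load at most $\nu$, the least depth at which the HGNN of width $w$ is a universal approximator is of order $1+\nu/w$. This holds for every $w\ge1$, with constants depending only on $L$.}
\smallskip

The load of a fully connected molecule is $1$, and the load of roughly uniform matter is bounded independently of its density. In these cases the linear growth above disappears at constant depth. We also prove, without genericity, that every HGNN can be approximated by a deeper one of width one (Theorem~\ref{thm:narrow}). As in~\cite{mw,wagstaff}, width refers to the features that are stored and summed. The hidden layers inside the message functions are unrestricted.

The construction rounds the geometry on several grids, an idea that goes back to Kolmogorov~\cite{kolmogorov} and Ostrand~\cite{ostrand}. Their method needs more grids than there are degrees of freedom. Our main new step is a way of passing messages in which a rounding failure can move between atoms but cannot multiply. It then takes $\kappa$ failures to spoil a grid, so $O(n/\kappa)$ grids suffice. To reach width one we compute in a register that is already occupied and then restore it, as in the work of Ben-Or and Cleve~\cite{bc} and in catalytic computation~\cite{catalytic}. The lower bound counts the real numbers that cross a cut, in the spirit of Abelson~\cite{abelson} and Loukas~\cite{loukas}. Like~\cite{wagstaff}, it uses the Borsuk--Ulam theorem.

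In \S\ref{sec:setting} we recall the HGNN and define the load. In \S\ref{sec:trials} we represent a PES by a short sum of narrow computations, and in \S\ref{sec:hgnn} we realize such sums by an HGNN. The depth--width law and its corollaries are proved in \S\ref{sec:uat}. Limitations and open problems are discussed in \S\ref{sec:discussion}.

\section{Graph Neural Network Interatomic Potentials}
\label{sec:setting}

\subsection{Environments and target function class}

A \emph{configuration} $X$ is a finite set of atoms with distinct positions in $\RR^3$ and types $z_j\in\{1,\dots,Z\}$. Fix $0<r_c\le R_c$. We write $d_{ji}$ for distances, with $d_{jj}=0$. Two distinct atoms at distance less than $r_c$ are \emph{neighbors} and form a \emph{bond}. Let $\calN(j)$ be the set of neighbors of $j$, let $m_j=|\calN(j)|$, and put $\calN[j]=\calN(j)\cup\{j\}$. For distinct $i,k\in\calN(j)$ with bond angle $\theta_{ijk}$ at $j$, set
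\[
 \xi_{jik}=(d_{ji},\,d_{jk},\,\cos\theta_{ijk}).
\]
A sum $\sum_{i\ne k}$ at atom $j$ always runs over these ordered pairs. The \emph{star} of $j$ is the multiset of the tuples $(z_j,z_i,z_k,\xi_{jik})$.

The \emph{hop depth} of an atom is its graph distance from a given center $j$. The \emph{$L$-hop environment} $\calD_j^{[L]}$ consists of the atoms of hop depth at most $L$, with their types and their positions relative to $j$. Its size $|\calD_j^{[L]}|$ includes the center. The environment $\calD_j^{(R_c)}$ is formed likewise from the atoms at distance less than $R_c$. Following~\cite{mw}, we list the atoms in some order. Lists with the same types form a \emph{stratum}, which carries the Euclidean topology. The space $\calE^{[L]}$ of $L$-hop environments is the disjoint union of its strata, so a compact subset meets finitely many of them.

\begin{definition}[Target function space]
The class $\calF^0_{R_c}$ consists of the functions $\varepsilon(\calD_j^{(R_c)})$ that are invariant under $O(3)$ and under relabeling, continuous on each stratum, and continuous when an atom leaves through the sphere of radius $R_c$.
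\end{definition}

A deep network sees atoms far outside the environment of interest. We impose only the following condition on them.

\begin{definition}[Regular configuration]
For $\gamma>0$, let $\calX_\gamma$ be the set of configurations in which every atom has at least two neighbors and every bond length lies in $[\gamma,r_c-\gamma]$.
\end{definition}

We fix $\gamma$ throughout. None of our bounds on depth or width depends on it. On $\calX_\gamma$ the degrees $m_j$ have a common bound $M$, and $\xi_{jik}$ lies in the compact set $Q=[\gamma,r_c-\gamma]^2\times[-1,1]$.

\subsection{Hypergraph neural networks}

The HGNN of~\cite{mw} starts from type embeddings $\bm n_j^{(0)}\in\RR^d$ and applies the layers
\begin{equation}\label{eq:hgnn}
 \bm n_j^{(l+1)}=\psi^{(l)}\Bigl(\sum_{i\ne k}s_a(d_{ji})\,s_a(d_{jk})\,
 \rho^{(l)}\bigl(\bm n_j^{(l)},\bm n_i^{(l)},\bm n_k^{(l)},\xi_{jik}\bigr)\Bigr).
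\end{equation}
The messages $\rho^{(l)}$ take values in $\RR^{d_a}$, and the switch $s_a$ is continuous and positive on $[0,r_c)$. The output of a network of \emph{depth} $T$ is $\Psi_j(X)=f(\bm n_j^{(T)})$. The maps $\rho^{(l)}$, $\psi^{(l)}$ and $f$ are multi-layer perceptrons (MLPs). We use only that MLPs are continuous and approximate every continuous map uniformly on compact sets~\cite{leshno}. The network has \emph{width} $w$ if $d=d_a=w$.

\subsection{Genericity, overlap, and load}

\begin{definition}[Genericity and overlap]
An $L$-hop environment is \emph{generic} if no two of its atoms are at distance $r_c$ and no atom has two equidistant neighbors of the same type. It is \emph{fully generic} if, in addition, distinct bonds have distinct lengths, distinct bond angles have distinct values, and no atom is at distance $R_c$ from the center. It satisfies the \emph{overlap condition} if the center has a neighbor and $\calN[a]\cap\calN[b]$ affinely spans $\RR^3$ for every bond $ab$ in which $a$ has hop depth at most $L-1$.
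\end{definition}

Genericity and overlap are the conditions of~\cite{mw}. Full genericity is stronger, but it also excludes only finitely many algebraic hypersurfaces from each stratum. If all atoms of $X$ have environments in a compact set of generic environments with the overlap condition, then $X\in\calX_\gamma$ for a $\gamma$ depending only on that set.

We next make connectivity quantitative. A \emph{clique} is a set of mutually neighboring atoms, and a \emph{$\kappa$-cell} is a clique of $\kappa$ atoms. Two cells are \emph{linked} if their union is a clique. A cell $C$ \emph{sees} an atom $a$ if $C\cup\{a\}$ is a clique.

\begin{definition}[Load]\label{def:load}
Atom $j$ is \emph{$(\kappa,L)$-connected} if some $\kappa$-cell $C_0$ sees $j$ and every atom of $\calD_j^{(R_c)}$ is seen by a $\kappa$-cell that is at most $L-1$ links away from $C_0$. The \emph{load} of $j$ is
\[
 \nu_L(X,j)=|\calD_j^{[L+1]}|/\kappa,
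\]
where $\kappa$ is the largest integer for which $j$ is $(\kappa,L)$-connected. The load is infinite if there is no such integer.
\end{definition}

The hypothesis $\calD_j^{[L]}\supseteq\calD_j^{(R_c)}$ of~\cite{mw} is the case $\kappa=1$, $C_0=\{j\}$. Conversely, finite load implies $\calD_j^{[L+1]}\supseteq\calD_j^{(R_c)}$.

\section{Representation by Trials}
\label{sec:trials}

\subsection{Fields and trials}

A \emph{field} $x$ is a bounded real function $x_j(X)$ of $X\in\calX_\gamma$ and $j\in X$. The \emph{label} of an atom is $\lambda_j=(z_j,m_j)$. We use two operations on fields, the message sum and the gated sum:
\begin{align}
 \calM[x]_j&=\sum_{i\ne k}\rho(x_j,x_i,x_k,\xi_{jik}),\label{eq:M}\\
 \calG[x;y]_j&=\sum_{i\ne k}\bigl(F_0(x_j,\xi_{jik})\,y_j+F_1(x_i,\xi_{jik})\,y_i\bigr).\label{eq:G}
\end{align}
The functions $\rho,F_0,F_1$ are continuous, may depend on $\lambda_j,\lambda_i,\lambda_k$, and may change from one occurrence to the next. Since they can divide by $m_j-1$ and by $m_j(m_j-1)$, the operation $\calM$ includes the pointwise maps $\varphi(x_j)$ and the sums $\sum_{v\in\calN[j]}\varphi(x_v,d_{jv})$. Similarly, $\calG$ includes $\sum_{v\in\calN[j]}\varphi(x_v,d_{jv})\,y_v$. A field is \emph{elementary} if it has the form $\sum_{i\ne k}\rho(z_j,z_i,z_k,\xi_{jik})$ with $\rho$ continuous.

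\begin{definition}[Trial]
A \emph{trial of length $L$} consists of fields $b^l,u^l$, $1\le l\le L$, such that $b^1,u^1$ are elementary and
\[
 b^{l+1}=\calM[b^l],\qquad\quad
 u^{l+1}=\calM[u^l]\quad\text{or}\quad u^{l+1}=\calG[b^l;\varphi(u^l)],
\]
with $\varphi$ continuous. Its \emph{output} is a field $h=\calG[u^L;(1-b^L)_+]$.
\end{definition}

We call $u^l$ the \emph{code} and $b^l$ the \emph{doubt}. In our trials the doubt is nonnegative, and the code is an exact integer description of rounded data whenever the doubt is below $1$.

\subsection{Rounding in general position}

Given $q\ge1$ and a mesh $\mu>0$, we choose $q$ \emph{grids}. Each consists of finitely many \emph{length walls} in $(0,r_c)$ and \emph{cosine walls} in $(-1,1)$, which cut these ranges into intervals of length at most $\mu$. We take all walls of all grids to be distinct and algebraically independent over $\mathbb Q$. They can be chosen one at a time, since each choice must avoid only a countable set.

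\begin{lemma}[Few walls are approached]\label{lem:walls}
Fix the grids, an integer $n$, and a diameter bound. For all sufficiently small $\eta>0$ the following holds. Consider $N$ points, $3\le N\le n$, that obey the diameter bound and have mutual distances at least $\gamma$. Then at most $3N-6$ walls lie within $2\eta$ of one of their distances or angle cosines.
\end{lemma}

\begin{proof}
Otherwise let $\eta\to0$ and pass to a subsequence along which $N$, the walls, and the pairs and triples that approach them are fixed. After translations and a further subsequence, the point sets converge. In the limit, $3N-5$ distinct walls are distances or cosines of $N$ distinct points. An isometry makes six of the $3N$ coordinates vanish. All distances and cosines are algebraic over the field generated by the remaining $3N-6$ coordinates. This contradicts the independence of the walls.
\end{proof}

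Consider one grid. Let $[\xi]$ be the triple of intervals containing the coordinates of $\xi$, where a wall belongs to the interval on its right. Define integer \emph{colors} by $\chi^0_j=z_j$ and
\begin{equation}\label{eq:color}
 \chi_j^{l+1}=\sum_{i\ne k}(M^2)^{e_l(\chi_j^l,\chi_i^l,\chi_k^l,[\xi_{jik}])},
\end{equation}
where $e_l$ numbers its finitely many possible arguments by distinct nonnegative integers. There are fewer than $M^2$ terms, so the digits of $\chi_j^{l+1}$ in base $M^2$ determine the multiset of arguments. In particular, two atoms with the same $\chi^1$ have \emph{$\mu$-close stars}: some bijection between the stars preserves the types and changes each coordinate of $\xi$ by at most $\mu$.

Colors are discontinuous, so we replace them near the walls. Let $\omega(\xi)$ be the least distance from a coordinate of $\xi$ to a wall of the corresponding kind in this grid. Let $\zeta(s)$ equal $1$ for $s\le1$, equal $2-s$ on $[1,2]$, and vanish for $s\ge2$. Put
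\begin{equation}\label{eq:b1}
 b_j^1=\sum_{i\ne k}\zeta\bigl(\omega(\xi_{jik})/\eta\bigr).
\end{equation}
The summand of \eqref{eq:color} is locally constant on the closed set where its first three arguments are colors and $\omega(\xi)\ge\eta$. Let $\rho_l$ be a continuous extension from this set, and let $u_j^1=\sum_{i\ne k}\rho_0(z_j,z_i,z_k,\xi_{jik})$. Both $b^1$ and $u^1$ are elementary, and
\begin{equation}\label{eq:exact}
 b_j^1<1\quad\Longrightarrow\quad
 \omega(\xi_{jik})>\eta\ \text{ for all } i\ne k,\quad\text{and}\quad u_j^1=\chi_j^1.
\end{equation}

\subsection{Arbitrary regular configurations}

We first use so many grids that one of them has no doubt anywhere in the environment.

\begin{proposition}[Trials for a wide network]\label{prop:wide}
Let $\Psi$ be an HGNN of depth $L$ with any feature dimensions, let $n\ge3$, and let $\delta>0$. There are $q=3n-5$ trials of length $L$ with outputs $h^1,\dots,h^q$, and a continuous $f\colon\RR\to\RR$, such that
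\[
 |f(h_j^1+\dots+h_j^q)-\Psi_j(X)|\le\delta
 \qquad\text{whenever } X\in\calX_\gamma \text{ and } |\calD_j^{[L]}|\le n.
\]
\end{proposition}

\begin{proof}
The features of $\Psi$ are bounded on $\calX_\gamma$. After rescaling, assume $1\le\Psi\le2$ and $\delta<1$. If two atoms, possibly in different configurations, have the same $\chi^{l+1}$, their triplets can be matched with equal colors $\chi^l$ and with geometry differing by at most $\mu$. By induction and uniform continuity, equal colors $\chi^l$ therefore force the features $\bm n^{(l)}$ to agree up to an error that tends to zero with $\mu$. Choose $\mu$ so that equal colors $\chi^L$ give outputs within $\delta$. Then choose the grids, and choose $\eta$ by Lemma~\ref{lem:walls} with diameter bound $2Lr_c$.

For each grid set
\[
 b_j^{l+1}=\sum_{v\in\calN[j]}b_v^l,\qquad
 u_j^{l+1}=\sum_{i\ne k}\rho_l(u_j^l,u_i^l,u_k^l,\xi_{jik}).
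\]
By \eqref{eq:exact} and induction, $b_j^l<1$ implies $u_j^l=\chi_j^l$. For each color $\chi$ that occurs at level $L$, let $F(\chi)$ be the infimum of $\Psi$ over the atoms of that color. Extend $F$ continuously to $\RR$, and for an integer $P$ take the output $h_j=F(u_j^L)^P(1-b_j^L)_+$.

Every output lies in $[0,\Psi_j^P]$. By Lemma~\ref{lem:walls}, some grid has no wall within $2\eta$ of a distance or cosine of $\calD_j^{[L]}$. For that grid $b_j^L=0$, so its output is at least $(\Psi_j-\delta)^P$. Hence
\[
 \Psi_j-\delta\le(h_j^1+\dots+h_j^q)^{1/P}\le q^{1/P}\,\Psi_j .
\]
Take $P$ large and $f(s)=|s|^{1/P}$.
\end{proof}

\subsection{Generic configurations of bounded load}

To use fewer grids, a trial has to survive doubts. This is possible because a small part of the stars already determines the environment.

In this subsection $K\subset\calE^{[L+1]}$ is a compact set of fully generic environments with the overlap condition, and $n$ bounds their sizes. We rescale the target $\varepsilon\in\calF^0_{R_c}$ so that it takes values in $[0,\frac12]$ on $K$. For $\calD\in K$, let $\calD^\circ$ be the part of $\calD$ at distance less than $R_c$ from the center, and define the \emph{score}
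\[
 \sigma(\calD)=|\calD^\circ|+\varepsilon(\calD^\circ)\in[1,n+1].
\]
The score is continuous on $K$, and $\varepsilon(\calD^\circ)$ is its distance to the nearest integer. The integer part ensures that a reconstruction which misses some atoms can only lower the score.

\begin{lemma}[Reconstruction from part of the stars]\label{lem:recon}
For every $\delta>0$ there is $\mu>0$ with the following property. Let $\calD,\calD'\in K$ have centers $j,j'$. Let $A$ be a set of atoms of hop depth at most $L$ in $\calD$ that is connected by bonds and satisfies $\calD^\circ\subseteq\bigcup_{a\in A}\calN[a]$. Suppose that
\begin{enumerate}
\item[(i)] the star of each $a\in A$ is $\mu$-close to the star of an atom $a'$ of hop depth at most $L$ in $\calD'$;
\item[(ii)] two distinct bonds at $j$ have lengths within $\mu$ of two distinct bonds at $j'$, respectively.
\end{enumerate}
Then $\sigma(\calD')\ge\sigma(\calD)-\delta$.
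\end{lemma}

\begin{proof}
On $K$, the cutoff graph and the set of atoms in $\calD^\circ$ are locally constant. A sequence of counterexamples with $\mu\to0$ therefore has a subsequence that converges to a pair satisfying the hypotheses with $\mu=0$, and with $\sigma(\calD')\le\sigma(\calD)-\delta$. It suffices to show that $\mu=0$ implies $\sigma(\calD')\ge\sigma(\calD)$.

Let $a\in A$. The stars of $a$ and $a'$ are equal, and they are nonempty by the overlap condition. As the bond lengths are distinct, they match the neighbors of $a$ with those of $a'$. This matching preserves types and Gram matrices. It is thus induced by an isometry $g_a$ that maps $\calN[a]$ onto $\calN[a']$.

Let $a,b\in A$ be neighbors, and let $c$ be a common neighbor. Both $g_a$ and $g_b$ map $abc$ to a triangle of bonds in $\calD'$. A bond of $\calD'$ is determined by its length, and a vertex of a triangle is determined by the two sides that meet there. So $g_a$ and $g_b$ agree on $a,b,c$. By the overlap condition they agree on an affinely spanning set, and hence $g_a=g_b$. Since $A$ is connected, a single isometry $g$ maps $\calD^\circ$ into $\calD'$ and preserves types.

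The neighbors of $j$ lie in $\calD^\circ$, because $r_c\le R_c$. By (ii), $g$ maps two bonds at $j$ to two bonds at $j'$, so $g(j)=j'$. Thus $g$ embeds $\calD^\circ$ in $(\calD')^\circ$. If it is onto, the scores are equal. Otherwise $\sigma(\calD')\ge|\calD^\circ|+1>\sigma(\calD)$.
\end{proof}

\begin{proposition}[Trials at bounded load]\label{prop:load}
Let $\nu\ge1$ and $\delta>0$. There are $q=\lceil6\nu\rceil$ trials of length $L$ with outputs $h^1,\dots,h^q$, and a continuous $f\colon\RR\to\RR$, such that
\[
 |f(h_j^1+\dots+h_j^q)-\varepsilon(\calD_j^{(R_c)})|\le\delta
\]
whenever $X\in\calX_\gamma$, $\calD_j^{[L+1]}\in K$, and $\nu_L(X,j)\le\nu$.
\end{proposition}

Each trial spreads rounded stars through the graph. An atom accepts the code of a sender if the sender's doubt is below a threshold, and becomes doubtful itself only if that comparison is close. The threshold depends on the length of the bond. By genericity, one sender can then create doubt in at most one receiver.

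\begin{proof}
Assume $\delta<1$. Take $\mu$ from Lemma~\ref{lem:recon} and choose $q$ grids of mesh $\mu$. Define the threshold $\tau(d)=(1+d/r_c)/3$, which lies in $[\frac13,\frac23]$ for $0\le d\le r_c$. Choose $\eta<\frac16$ so small that Lemma~\ref{lem:walls} holds with diameter bound $2(L+1)r_c$, and that in every environment of $K$:
\begin{enumerate}
\item[(a)] the lengths of distinct bonds differ by more than $4\eta$, and so do the cosines of distinct bond angles;
\item[(b)] for each atom $v$, the numbers $\tau(d_{av})$, $a\in\calN[v]$, differ by more than $4\eta$.
\end{enumerate}
This is possible by compactness and full genericity.

\step{Step 1: the trials.}
For each grid, start from the fields $b^1,u^1$ of \eqref{eq:b1}--\eqref{eq:exact} and set
\begin{align}
 b_a^{l+1}&=\sum_{v\in\calN[a]}\zeta\Bigl(\frac{|b_v^l-\tau(d_{av})|}{\eta}\Bigr),\label{eq:doubt}\\
 u_a^{l+1}&=\sum_{v\in\calN[a]}\zeta\Bigl(1+\frac{b_v^l-\tau(d_{av})}{\eta}\Bigr)\,(M+2)^{u_v^l}.\label{eq:code}
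\end{align}
Suppose that $b_a^{l+1}<1$. Then $|b_v^l-\tau(d_{av})|>\eta$ for all $v\in\calN[a]$. The factor $\zeta$ in \eqref{eq:code} is therefore $1$ if $b_v^l<\tau(d_{av})$, and $0$ otherwise. In the first case we say that $v$ is \emph{accepted}. An accepted atom has doubt below $1$, and an atom with doubt $0$ is always accepted. By induction, $u_a^{l+1}$ is a nonnegative integer. Its nonzero digits in base $M+2$ are at the positions $u_v^l$ of the accepted atoms, of which there are at most $M+1$.

For an integer $u\ge0$ put $S_1(u)=\{u\}$. Let $S_{l+1}(u)$ be the union of the sets $S_l(e)$ over the positions $e$ of the nonzero digits of $u$ in base $M+2$. We have shown that
\begin{equation}\label{eq:union}
 b_a^{l+1}<1\quad\Longrightarrow\quad
 S_{l+1}(u_a^{l+1})=\bigcup_{v\text{ accepted}}S_l(u_v^l).
\end{equation}
In particular, if $b_a^l<1$, then $S_l(u_a^l)$ consists of colors $\chi^1$ of atoms within $l-1$ hops of $a$.

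\step{Step 2: doubts do not multiply.}
Fix $X$ and $j$ as in the statement. Write $\calD=\calD_j^{[L+1]}$ and $N=|\calD|$, and let $j$ be $(\kappa,L)$-connected with $N\le\nu\kappa$. For a given grid, let $U_l$ be the set of atoms $a$ of hop depth at most $L+1-l$ with $b_a^l>0$.

An atom of $U_1$ has a bond length or a cosine within $2\eta$ of a wall of the corresponding kind. By (a), each wall is that close to at most one bond or one angle, so it accounts for at most two atoms. By Lemma~\ref{lem:walls}, the sum of $|U_1|$ over all grids is at most $2(3N-6)<q\kappa$. Hence some grid has $|U_1|<\kappa$. We call it the \emph{good} grid.

If $a\in U_{l+1}$, then \eqref{eq:doubt} gives an atom $v\in\calN[a]$ with $|b_v^l-\tau(d_{av})|<2\eta$. Since $\tau\ge\frac13>2\eta$, we have $v\in U_l$. By (b), the same $v$ cannot arise from two different atoms $a$. Thus, for the good grid,
\begin{equation}\label{eq:conserve}
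 |U_L|\le\dots\le|U_2|\le|U_1|<\kappa .
\end{equation}

\step{Step 3: enough stars arrive.}
Work with the good grid, and let $C_0$ be the cell of Definition~\ref{def:load}. The atoms of a cell that is $s$ links from $C_0$ have hop depth at most $s+1$. By \eqref{eq:conserve}, such a cell contains an atom with $b^l=0$ whenever $s\le L-l$.

Choose $v_*\in C_0$ with $b^L_{v_*}=0$. For every $\kappa$-cell $C$ at most $L-1$ links from $C_0$, choose $a_C\in C$ with $b^1_{a_C}=0$. If $L=1$, take $a_{C_0}=v_*$. The set $A$ of these atoms is connected, since representatives of linked cells are equal or neighboring. The sets $\calN[a_C]$ cover $\calD^\circ$, since every atom of $\calD^\circ$ is seen by one of the cells.

Let $C=C_s,\dots,C_0$ be a chain of linked cells with $s\le L-1$. Put $a_1=a_C$ and $a_L=v_*$. For $1<l<L$, choose $a_l\in C_{\min(s,L-l)}$ with $b^l_{a_l}=0$. Then $a_l\in\calN[a_{l+1}]$, and $a_l$ is accepted by $a_{l+1}$. By \eqref{eq:union},
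\begin{equation}\label{eq:arrive}
 \chi^1_a\in S_L(u^L_{v_*})\qquad\text{for all } a\in A.
\end{equation}

\step{Step 4: decoding.}
The following definitions are made for every grid and do not depend on $X$ or $j$. Call $\calD'\in K$ \emph{compatible} with an integer $u\ge0$ if each element of $S_L(u)$ is the color $\chi^1$ of an atom of hop depth at most $L$ in $\calD'$. Define
\[
 F(u,d,d')=\min\Bigl\{n+1,\ \inf\Bigl[\sigma(\calD')+\frac{n+1}{\mu}\bigl(|d-d_{j'i'}|+|d'-d_{j'k'}|\bigr)\Bigr]\Bigr\}.
\]
The infimum is over the compatible $\calD'$ and the pairs of distinct neighbors $i',k'$ of their centers $j'$, and an empty infimum is $+\infty$. This function is Lipschitz in $(d,d')$. We extend it to real $u$ by linear interpolation, and as a constant for $u<0$. The output of the trial is
\begin{equation}\label{eq:output}
 h_j=\sum_{i\ne k}\ \sum_{v\in\{j,i\}}F(u_v^L,d_{ji},d_{jk})^P\,(1-b_v^L)_+ .
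\end{equation}

In a nonzero term we have $b_v^L<1$. By Step~1, $\calD$ itself is then compatible with $u_v^L$, so the term is at most $\sigma(\calD)^P$.

For the good grid, consider a term with $v=v_*$. It exists because $v_*\in\calN[j]$ and $m_j\ge2$. Take any candidate in the infimum. If one of its two length differences exceeds $\mu$, its value exceeds $n+1\ge\sigma(\calD)$. Otherwise \eqref{eq:arrive} and Lemma~\ref{lem:recon} give $\sigma(\calD')\ge\sigma(\calD)-\delta$. This term is therefore at least $(\sigma(\calD)-\delta)^P$. Summing over all grids, we obtain
\[
 \sigma(\calD)-\delta\le(h_j^1+\dots+h_j^q)^{1/P}\le(2qM^2)^{1/P}\sigma(\calD).
\]
For large $P$ the right side is at most $\sigma(\calD)+\delta$ on all of $K$. Since $\calD^\circ=\calD_j^{(R_c)}$, the function $f(s)=\operatorname{dist}(|s|^{1/P},\mathbb Z)$ has the required property.
\end{proof}

\section{HGNN Approximation of Sums of Trials}
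\label{sec:hgnn}

\subsection{Labels need no extra width}

An \emph{extended layer} of width $w$ is a map $x\mapsto\calM[x]$ as in \eqref{eq:M}, with $x_j$ and $\rho$ now taking values in $\RR^w$. An \emph{extended network} applies such layers to $x=0$ and ends with a continuous readout. We require the message of its first layer to depend only on the types and on $\xi$. Later layers may use the full labels. In particular, they can keep the value $x_j$, although \eqref{eq:hgnn} has no skip connection.

\begin{lemma}[Storing the labels]\label{lem:labels}
Every extended network is a uniform limit on $\calX_\gamma$ of HGNNs of the same width and depth.
\end{lemma}

\begin{proof}
Let $\Lambda>0$ bound the norms of all its features on $\calX_\gamma$. The integers $\iota(z,m)=m(m-1)M^{2z}$ are distinct for distinct labels, because $2\le m(m-1)<M^2$. Represent the pair $(\lambda_j,x_j)$ by
\[
 \bm n_j=x_j+3\Lambda\,\iota(\lambda_j)\,\bm e_1,
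\]
where $\bm e_1$ is the first unit vector. Different labels give disjoint closed balls, on whose union $\lambda_j$ and $x_j$ are continuous functions of $\bm n_j$.

Add $3\Lambda M^{2z_j}\bm e_1$ to every message at $j$. The sum of the $m_j(m_j-1)$ messages is then exactly the representation of the next feature. The first message can be read from the type embeddings $z\bm e_1$. Divide the messages by the switch factors, which are positive on $Q$, and let $\psi^{(l)}$ be the identity. After continuous extension of the messages and the readout, this realizes the network in the form \eqref{eq:hgnn} with continuous maps.

Finally, replace these maps by MLPs on compact neighborhoods of their input ranges. There are finitely many layers and fewer than $M^2$ terms in each sum. By uniform continuity, the output error tends to zero uniformly.
\end{proof}

\subsection{Computing in an occupied register}

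At width one, a single number has to hold both the running sum of the outputs and the work of the current trial. We add a large multiple of an intermediate result to the register, use it while it dominates the old content, and then subtract it.

\begin{definition}[Cost]
A field $h$ has \emph{cost} at most $c$ if, for all $a\in\RR$ and $\Lambda,\epsilon>0$, there is a sequence of at most $c$ extended layers of width one with the following property. For every $X\in\calX_\gamma$ and every input $x\in[-\Lambda,\Lambda]^X$, its result is within $\epsilon$ of $x+ah(X)$ at each atom.
\end{definition}

\begin{lemma}[Cost of a trial]\label{lem:cost}
Elementary fields have cost at most $1$. If $h$ and $h'$ have costs at most $c$ and $c'$, then their linear combinations, $\calM[h]$, and $\calG[h;h']$ have costs at most
\[
 c+c',\qquad 2c+1,\qquad 4c+2c'+2,
\]
respectively. The output of a trial of length $L$ has cost at most $5\cdot4^L-2^{L+2}$.
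\end{lemma}

\begin{proof}
An elementary field is added by one layer. A linear combination is added by running two sequences in turn, with a larger input bound for the second.

\step{Step 1: message sums.}
By uniform continuity, choose $s>0$ such that $|a|\,\|\calM[y]-\calM[h]\|_\infty\le\epsilon/3$ whenever $\|y-h\|_\infty\le s(\Lambda+\epsilon)$. Use $c$ layers to add $h/s$ with accuracy $\epsilon/3$. The result $x'$ satisfies $\|sx'-h\|_\infty\le s(\Lambda+\epsilon)$. One more layer computes $x''=x'+a\calM[sx']$, which is within $2\epsilon/3$ of $x+h/s+a\calM[h]$. It is bounded independently of $X$ and $x$. For that bound, use $c$ layers to add $-h/s$ with accuracy $\epsilon/3$.

\step{Step 2: gated sums.}
For $r=0,1$ let $A_r(y,\xi)=\int_0^yF_r(y',\xi)\,dy'$, and let $\calM$ have the message $A_0(x_j,\xi)+A_1(x_i,\xi)$. Then
\[
 \calG[h;h']=\lim_{s\to0}\frac{\calM[h+sh']-\calM[h]}{s}
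\]
uniformly. Each quotient has cost at most $2(c+c')+1+2c+1$. By definition, a bound on the cost passes to uniform limits.

\step{Step 3: trials.}
The field $b^l$ has cost at most $2^l-1$. Put $c_l=5\cdot4^{l-1}-2^{l+1}$, so that $c_1=1$ and $c_{l+1}=4c_l+2^{l+2}$. If $u^l$ has cost at most $c_l$, then $\varphi(u^l)$ has cost at most $2c_l+1$. Either form of $u^{l+1}$ then has cost at most $4(2^l-1)+2(2c_l+1)+2=c_{l+1}$. The output has cost at most $4c_L+2(2^{L+1}-1)+2=c_{L+1}$.
\end{proof}

We can now evaluate $q$ trials at any width. Define
\begin{equation}\label{eq:depth}
 T_L(w,q)=\begin{cases}
 L+1,& w\ge2q,\\
 (L+1)\lceil4q/w\rceil,& 3\le w<2q,\\
 (5\cdot4^L-2^{L+2})\,q,& w\le2,
 \end{cases}\qquad q\ge2.
\end{equation}

\begin{proposition}[Scheduling]\label{prop:schedule}
Let $h^1,\dots,h^q$ be outputs of trials of length $L$, and let $f$ be continuous. For every $w\ge1$, the field $f(h^1+\dots+h^q)$ is a uniform limit on $\calX_\gamma$ of HGNNs of width $w$ and depth at most $T_L(w,q)$.
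\end{proposition}

\begin{proof}
By Lemma~\ref{lem:labels} we may use extended networks. A trial occupies two coordinates for $L$ layers, and one more layer forms its output. If $w\ge2q$, run all trials in parallel. If $w\ge3$, keep the running sum in one coordinate and run the trials in batches of $\lfloor(w-1)/2\rfloor\ge w/4$. If $w\le2$, use Lemma~\ref{lem:cost} to add the outputs to $x=0$ one after another, with arbitrary accuracy. In each case the first layer computes only elementary fields, as required, and the readout applies $f$.
\end{proof}

\section{Universal Approximation Theorem}
\label{sec:uat}

\subsection{Upper bounds}

\begin{theorem}[Universal approximation at every width]\label{thm:uat}
Let $L,w\ge1$ and $\nu\ge1$. Let $K\subset\calE^{[L+1]}$ be a compact set of fully generic environments with the overlap condition. For every $\varepsilon\in\calF^0_{R_c}$ and $\delta>0$ there is an HGNN $\Psi$ of width $w$ and depth at most $T_L(w,\lceil6\nu\rceil)$ such that
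\[
 |\Psi_j(X)-\varepsilon(\calD_j^{(R_c)})|<\delta
\]
whenever $X\in\calX_\gamma$, $\calD_j^{[L+1]}\in K$, and $\nu_L(X,j)\le\nu$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:load} with accuracy $\delta/2$, and then Proposition~\ref{prop:schedule}.
\end{proof}

If every atom of $X$ satisfies the hypotheses, the total energy is accurate to $\delta$ per atom, whatever the size of $X$. The depth depends only on $L$, $w$, and $\nu$. In the next two cases it is independent of the number of neighbors.

\begin{corollary}[Molecules]\label{cor:molecule}
Let $K$ be a compact set of fully generic, nonplanar molecules with a marked center, in each of which all atoms are mutual neighbors. Then HGNNs of depth $2$ and width $12$ approximate every $\varepsilon\in\calF^0_{R_c}$ uniformly on $K$. So do HGNNs of width $1$ and depth at most $72$.
\end{corollary}

\begin{proof}
Compactness gives a common $\gamma$, and nonplanarity gives the overlap condition. The whole molecule is one cell, so $\nu_1=1$. Finally, $T_1(12,6)=2$ and $T_1(1,6)=72$.
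\end{proof}

\begin{corollary}[Bulk matter]\label{cor:bulk}
Let $L=\lceil2R_c/r_c\rceil$ and $\Delta\ge1$. Suppose that, for some integer $\kappa\ge1$, every open ball of radius $r_c/4$ centered within $(L+2)r_c$ of atom $j$ contains between $\kappa$ and $\Delta\kappa$ atoms. Then $\nu_L(X,j)\le\Delta(4L+5)^3$. For such atoms, Theorem~\ref{thm:uat} holds at width one with a depth depending only on $R_c/r_c$ and $\Delta$.
\end{corollary}

\begin{proof}
Choose a $\kappa$-cell in each of these balls. Two cells are linked if the centers of their balls are at most $r_c/2$ apart. A cell sees every atom within $3r_c/4$ of the center of its ball. Moving from $j$ along segments, in steps of at most $r_c/2$, shows that $j$ is $(\kappa,L)$-connected. Now integrate the number of atoms in a ball over all centers within $(L+\frac54)r_c$ of $j$. Each atom of $\calD_j^{[L+1]}$ contributes the full volume of a ball of radius $r_c/4$. Hence $|\calD_j^{[L+1]}|\le\Delta\kappa(4L+5)^3$.
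\end{proof}

Without genericity, we obtain the same kind of bound with the number of atoms in place of the load.

\begin{theorem}[Width reduction]\label{thm:narrow}
Let $w\ge1$ and $n\ge3$. Every HGNN of depth $L$, with any feature dimensions, is a limit of HGNNs of width $w$ and depth at most $T_L(w,3n-5)$. The convergence is uniform over all $X\in\calX_\gamma$ and all atoms $j$ with $|\calD_j^{[L]}|\le n$.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:wide} and~\ref{prop:schedule}.
\end{proof}

Ming and Wang~\cite[Theorem~5.1]{mw} consider compact sets of generic $L$-hop environments with the overlap condition. These are taken from configurations in which atoms closer than $R_c$ are joined by chains of bonds, and they satisfy $\calD_j^{[L]}\supseteq\calD_j^{(R_c)}$. On such a set, sufficiently wide HGNNs of depth $L$ approximate every $\varepsilon\in\calF^0_{R_c}$. By Theorem~\ref{thm:narrow}, width one suffices for the same environments inside regular configurations, at depth $O(4^Ln)$. No other statement in this paper relies on their theorem.

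\subsection{Lower bound}

We use the Borsuk--Ulam theorem~\cite{matousek}: a continuous map $S^p\to\RR^r$ with $r\le p$ takes equal values at some pair of antipodal points.

\begin{theorem}[Depth times width must cover the load]\label{thm:lower}
Let $R_c>r_c$ and $L\ge2$. Let $\kappa,m\ge2$ be integers, and put $n=2\kappa+2m$ and $\nu=n/\kappa$. For sufficiently small $\gamma$ there are a smooth $\varepsilon\in\calF^0_{R_c}$ and a compact family of $n$-atom configurations in $\calX_\gamma$, with a marked atom $j$, such that:
\begin{enumerate}
\item[(i)] each $\calD_j^{[L+1]}$ is fully generic and satisfies the overlap condition, and $\nu_L(X,j)\le\nu$;
\item[(ii)] every HGNN of depth $T$ whose error at $j$ is less than $\frac12$ on this family satisfies
\[
 T\cdot\min(d,d_a)\ge\tfrac34(\nu-2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Step 1: the configurations.}
Choose $s$ with $r_c/2<s<\min(r_c,R_c/2)$. Place four small clusters $A,C_0,C_1,B$ near the points $-s,0,s,2s$ of a line. They contain $m,\kappa,\kappa,m$ atoms, all of one type. Two atoms are neighbors exactly when they lie in the same cluster or in consecutive clusters. Choose the positions so that all distances are distinct, all bond angles are distinct, and no four atoms are coplanar. Mark an atom $j\in C_0$.

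All atoms are closer than $R_c$ to $j$, and the cells $C_0,C_1$ show that $j$ is $(\kappa,2)$-connected. Every bond lies in a clique of at least four atoms, which gives the overlap condition. For $x,y\in S^{3m-1}$, let $X(x,y)$ arise by displacing the atoms of $A$ by $tx$ and those of $B$ by $ty$. For small fixed $t>0$, the properties above and the order of all distances are the same for all $x,y$. This proves (i).

\step{Step 2: the target.}
A congruence from $X(x,y)$ to $X(x',y')$ preserves the order of the distances. It therefore maps each pair of atoms, and hence each atom, to its namesake. It fixes the noncoplanar set $C_0\cup C_1$, so $(x,y)=(x',y')$. The symmetry orbits of the environments of $j$ in $\{X(x,x)\}$ and in $\{X(x,-x)\}$ thus form disjoint compact subsets of one stratum of $R_c$-environments.

Averaging a bump function over the symmetry group gives a smooth invariant function $\phi$, compactly supported in that stratum, which is $0$ on the first set and $1$ on the second. Let $\varepsilon$ be the sum of $\phi$ over all sub-environments that consist of the center and $n-1$ other atoms. Terms containing an atom near the sphere of radius $R_c$ vanish, so $\varepsilon$ is smooth and belongs to $\calF^0_{R_c}$. At $j$ it equals $0$ on $X(x,x)$ and $1$ on $X(x,-x)$.

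\step{Step 3: cutting and pasting.}
Put $w=\min(d,d_a)$ and suppose that $2\kappa wT<3m$. Run the network on $X(x,x)$. For each layer and each atom of $C_0\cup C_1$, record the new feature if $d\le d_a$, and the sum in \eqref{eq:hgnn} otherwise. The record is a continuous map $S^{3m-1}\to\RR^{2\kappa wT}$, and it determines the features of these atoms. By the Borsuk--Ulam theorem, there is an $x$ for which they are the same on $X(x,x)$ and $X(-x,-x)$ at every layer.

We claim that on $X(x,-x)$ the atoms of $A\cup C_0$ have the same features as on $X(x,x)$, and the atoms of $C_1\cup B$ have the same features as on $X(-x,-x)$. This holds initially. The update of an atom of $A\cup C_0$ uses only the positions and features in $A\cup C_0\cup C_1$. By induction and the choice of $x$, these agree with those on $X(x,x)$. The other side is symmetric, which proves the claim.

The outputs at $j$ on $X(x,x)$ and $X(x,-x)$ are therefore equal, and one of the two errors is at least $\frac12$. So error less than $\frac12$ requires $wT\ge3m/(2\kappa)=\frac34(\nu-2)$.
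\end{proof}

The main result follows. For fixed $L$, formula \eqref{eq:depth} gives depth $O(1+\nu/w)$. For $\nu\ge4$, Theorem~\ref{thm:lower} with $\kappa=2$ and $m=\lfloor\nu\rfloor-2$ shows that depth of order $\nu/w$ is necessary, and at least one layer is always needed.

\subsection{DPA3}

We use DPA3 in the form given in~\cite[\S2.5]{mw}, with both cutoffs equal to $r_c$ and the step sizes absorbed into the MLPs. It keeps features on nodes, directed bonds, and angles, initialized from types, lengths, and cosines. One layer performs, in this order,
\begin{align*}
 \bm e_{ji}&\leftarrow\bm e_{ji}+\phi_1(\bm n_j,\bm n_i,\bm e_{ji}),\\
 \bm a_{jik}&\leftarrow\bm a_{jik}+\phi_2(\bm e_{ji},\bm e_{jk},\bm a_{jik}),\\
 \bm e_{ji}&\leftarrow\bm e_{ji}+\phi_4\Bigl(\sum_{k\in\calN(j)\setminus\{i\}}s_a(d_{ji})s_a(d_{jk})\,\phi_3(\bm e_{ji},\bm e_{jk},\bm a_{jik})\Bigr),\\
 \bm n_j&\leftarrow\bm n_j+\phi_6\Bigl(\sum_{i\in\calN(j)}s_a(d_{ji})\,\phi_5(\bm n_j,\bm n_i,\bm e_{ji})\Bigr).
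\end{align*}

\begin{corollary}[Depth--width law for DPA3]
Theorems~\ref{thm:uat} and~\ref{thm:narrow} hold with DPA3 of feature dimension $3w+1$ as the approximating network. In particular, dimension four suffices. Theorem~\ref{thm:lower} holds for DPA3 with its node feature dimension in place of $\min(d,d_a)$, whatever the dimensions of its other features.
\end{corollary}

\begin{proof}
We count the coordinates in the simulation of~\cite{mw}. The node feature holds the HGNN feature $x_j\in\RR^w$. Let $\phi_1$ reset the bond feature to $(d_{ji},x_j,x_i,0)\in\RR^{3w+1}$. Take $\phi_2=0$, so that the angle feature keeps the cosine. Let $\phi_3$ write the HGNN message into the last block, and let $\phi_4$ be the identity. Dividing by the switch, $\phi_5$ can make the last sum equal to $(m_j,m_jx_j,0,\Sigma_j)$, where $\Sigma_j$ is the sum in \eqref{eq:hgnn}. Then $\phi_6$ can return the increment $\psi^{(l)}(\Sigma_j)-x_j$. These maps are continuous on compact input ranges, and MLPs replace them as in Lemma~\ref{lem:labels}.

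For the lower bound, regard $\bm e_{ji}$ and $\bm a_{jik}$ as part of the state of atom $j$. The update of this state uses only its previous value, the geometry of $\calN[j]$, and the node features of the neighbors. Step~3 of the proof of Theorem~\ref{thm:lower} therefore applies when we record the node features.
\end{proof}

\section{Discussion and perspective}
\label{sec:discussion}

An atom does not need to hold a description of its whole environment. For uniform approximation it is enough that the atoms of a cell, over all layers, hold a number of values comparable to the number of degrees of freedom. Raising the density adds degrees of freedom, but it adds atoms to carry them at the same rate. Large feature dimensions or many layers are forced by narrow connections between large groups of atoms, as in Theorem~\ref{thm:lower}.

Our networks are in general not complete. By invariance of domain, a continuous feature of dimension below $3n-6$ cannot separate all orbits in an open set of $n$-atom environments. This is consistent with the equivalence between completeness and universality in~\cite[\S3.1]{mw}, where the representation is fixed and only the readout is trained. Here the representation changes with the accuracy. Lower bounds on the dimension of complete representations thus do not limit the accuracy of a model whose layers are all trained.

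The results concern exact real arithmetic and unrestricted message MLPs. The codes and weights in the construction are very large, and we make no claim about conditioning, training, or running time. The constant in Corollary~\ref{cor:bulk} is also too large to guide the choice of a width at physical densities. As in~\cite{mw}, we approximate energies and not forces, and bond lengths stay away from the cutoff.

Three questions remain. The law is sharp for fixed $L$, but our upper and lower bounds differ by a factor of order $L$ for $w\ge3$, and of order $4^L$ for $w\le2$. The gain by the factor $\kappa$ is proved under full genericity, and we do not know whether the genericity of~\cite{mw} is enough for it. Finally, one would like to know how the law changes when forces must also be approximated, or when the layers have bounded Lipschitz constants.

\end{document}
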